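# The effect of ordering on recycled approximations of products of expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recycled estimator of Lee, Tiberi and Zanella approximates a product of $n$ expectations without bias. In a well-specified latent variable model with finite $\chi^2$-information it needs $N=\mathcal O(n)$ particles when the observations are processed in the order drawn. We determine how much can be lost or gained through the order alone.

If real observations are sorted and $N=o(n^{3/2})$, the normalized estimator tends to zero in probability. This requires no moment condition, only a non-degeneracy condition met by both of the original applications. The exponent is sharp: with finite $\chi^2$-information, $\mathcal O(n^{3/2})$ particles bound the entropy of the estimator for every order chosen from the data.

For bounded likelihood ratios and $N\sim\alpha n$ with $\alpha>1$, we construct an order, adapted to the particles, under which one run is asymptotically equivalent in mean square to the minimum variance unbiased estimator, a matrix permanent. For continuous real observations whose likelihood ratios also have bounded variation, a bisection rule achieves this with $\mathcal O(nN)$ operations, given the conditional distribution functions.

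## 1 Introduction

Fix a probability distribution $\mu$ on a measurable space $E$ and non-negative potentials $G_1,\dots,G_n$ with $0<\mu(G_p)<\infty$, where $\mu(f):=\int f\,d\mu$. The quantity
$$\gamma:=\prod_{p=1}^n\mu(G_p)$$
is to be estimated without bias from $N\ge n$ independent particles $\zeta=(\zeta_1,\dots,\zeta_N)$ with law $\mu$. We write $\bar G_p:=G_p/\mu(G_p)$. The following case arises in pseudo-marginal Markov chain Monte Carlo.

**Example 1.** A latent variable $X\sim\mu$ generates an observation $Y$ with density $g(X,\cdot)$, so that $Y$ has density $\nu(y)=\mu(g(\cdot,y))$. Given independent copies $Y_1,\dots,Y_n$ of $Y$, the potentials $G_p=g(\cdot,Y_p)$ make $\gamma$ the likelihood. Put $\bar G(x,y):=g(x,y)/\nu(y)$, and let $\mathsf E$ denote expectation over the data. The $\chi^2$-information is $C:=\mathsf E[\mu(\bar G_1^2)]-1$.

Extending a method of Kuznetsov (1996), Lee, Tiberi and Zanella (2017) introduced an estimator $\gamma^N_{\rm recycle}$. It averages each potential in turn over a common pool of particles and then discards one particle. With $W:=\gamma^N_{\rm recycle}/\gamma$, their Theorem 3 states that in Example 1
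$$\mathsf E\,\mathbb E[W^2]=\prod_{p=1}^n\Big(1+\frac{C}{N-p+1}\Big).\tag{1}$$

The target is symmetric in the potentials, but the estimator is not, and (1) concerns the order in which the data were drawn. Those authors remark that the potentials may be permuted, without quantifying the effect. We show that the effect ranges from exponential failure to full efficiency.

Some of our results assume bounded ratios:
$$G_p(x)\le B\,G_p(x')\qquad\text{for all }p,x,x'.\tag{A}$$
In Example 1 this will mean $g(x,y)\le Bg(x',y)$ for all $x,x',y$. When $C<\infty$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\bar G(X,\cdot)$ in $L^2(\nu)$. They are the squared canonical correlations of $X$ and $Y$, and they sum to $C$.

For real observations satisfying (A) and $C>0$, with $N/n\to\alpha\in(1,\infty)$, the picture is as follows.

| Order | Behaviour of $\mathsf E\,\mathbb E[W^2]$ | Source |
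|---|---|---|
| sorted | $e^{\Theta(n)}$ | Theorems 1 and 3 |
| as drawn | $\to(1-1/\alpha)^{-C}$ | (1) |
| balanced | $\to\prod_k(1-\lambda_k/\alpha)^{-1}$, the minimum for unbiased estimators with $N$ particles | Theorem 4 |

Section 2 defines ordering rules and relates their variance to how evenly the remaining potentials compete for the remaining particles. Section 3 gives lower and upper bounds for a fixed order and general potentials. Section 4 specializes to latent variable models, Section 5 treats three examples, and Section 6 discusses related work and limitations. The proofs are in the appendices.

## 2 Ordering rules and the associated permanent

Write $[n]:=\{1,\dots,n\}$. For $I\subseteq[n]$ and $J\subseteq[N]$, let
$$Z(I,J):=\sum_{\sigma}\prod_{p\in I}G_p(\zeta_{\sigma(p)}),$$
where the sum is over injections $\sigma:I\to J$. The permanent estimator is
$$\gamma^N_{\rm perm}:=\frac{(N-n)!}{N!}Z([n],[N]),\qquad W_{\rm perm}:=\gamma^N_{\rm perm}/\gamma .$$
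It is the U-statistic for $\gamma$. It therefore has the least variance among estimators that use $N$ particles and are unbiased for every $\mu$ (Halmos, 1946).

**Algorithm 1** (the recycled estimator with an ordering rule).

1. Draw $\zeta$. Set $I=[n]$, $J=[N]$ and $z=1$.
2. For $t=1,\dots,n$:
   - (a) Let the rule choose $p\in I$.
   - (b) Multiply $z$ by $|J|^{-1}\sum_{j\in J}G_p(\zeta_j)$.
   - (c) Draw $K_t=j\in J$ with probability $q_{pj}:=G_p(\zeta_j)/\sum_{k\in J}G_p(\zeta_k)$, or uniformly if the denominator vanishes.
   - (d) Remove $p$ from $I$ and $K_t$ from $J$.
3. Return $\gamma^N_{\rm recycle}=z$.

A rule may depend on the potentials, the particles and the earlier selections. It is *static* if it depends on the potentials only. The original estimator takes $p=t$. The following fact is standard for algorithms of this type.

**Proposition 1.** *For every rule, $\mathbb E[\gamma^N_{\rm recycle}\mid\zeta]=\gamma^N_{\rm perm}$.*

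The inefficiency of a rule is thus measured by
$$\rho:={\rm var}\big(\gamma^N_{\rm recycle}/\gamma^N_{\rm perm}\mid\zeta\big).$$

In a state $(I,J)$, put $m=|I|$ and $M=|J|$, so that $s:=M-m=N-n$ never changes. Define the *load* of particle $j\in J$ and the *imbalance* $\iota$ of the state by
$$\ell_j:=\sum_{p\in I}q_{pj},\qquad \iota^2:=\frac1M\sum_{j\in J}\Big(\ell_j-\frac mM\Big)^2 .$$
Let $\iota_t$ be the imbalance at the start of step $t$.

**Theorem 1.** *Assume (A) and $N>n$, and fix $\zeta$ and a rule.*

1. *If $\sum_t\iota_t^2\le\epsilon$ for every possible sequence of selections, then*
$$\log(1+\rho)\le 2B^8\epsilon+8B^{14}n/s^2 .$$
2. *In all cases, $\log(1+\rho)\le34B^{14}n^3/N^2$.*

## 3 Scaling of the number of particles under a static order

Here the potentials are arbitrary and are labelled in the order of processing. Define
$$S_p:=\sum_{r>p}(\bar G_r-1),\qquad c_p:=\mu(\bar G_p^2)-1 .$$
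For $G\ge0$ with $\mu(G)=1$, define the seminorm
$$[\varphi]_G:=\frac12\iint\min\{G(x),G(x')\}\,|\varphi(x)-\varphi(x')|\,\mu(dx)\mu(dx').$$
It vanishes on constants and satisfies $[\varphi]_G\le\mu(|\varphi|)$. Finally, set
$$\delta_p:=\frac{[S_p]_{\bar G_p}}{N-p},\qquad\Delta:=\sum_{p=1}^{n-1}\delta_p^2 .$$

**Theorem 2.** *Let $N\ge n$.*

1. *If $\bar W$ is an average of $R$ copies of $W$, with any dependence between them, then*
$$\mathbb E[\min(\bar W,1)]\le(R+1)e^{-\Delta/32}.$$
*Moreover, $\mathbb E[W^2]\ge e^{\Delta/32}-2$.*
2. *If every $c_p$ is finite, then*
$$2\,\mathbb E[W\log W]\le\frac{\mu(S_0^2)}N+\sum_{p=1}^{n-1}\frac{\mu(S_p^2)}{(N-p)(N-p+1)}+\sum_{p=1}^n\frac{c_p}{N-p+1}.\tag{2}$$

**Remark 1.** Part 1 describes typical runs as well as the variance. When $\Delta$ is large, $W$ is exponentially small with high probability, and repeated runs help only if there are exponentially many of them. Conversely, Pinsker's inequality shows that the right side of (2) bounds $(\mathbb E|W-1|)^2$.

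Both bounds are governed by the partial sums $S_p$. If a positive fraction of them have size of order $n$, their contribution is of order $n^3/N^2$.

## 4 Latent variable models

We now work in Example 1. Quantities such as $\rho$ and $\mathbb E[W^2]$ are conditional on the data. Statements in probability or in distribution include the randomness of the data.

### 4.1 Sorted observations

For real observations, let $Q$ be the quantile function of $\nu$ and define
$$H_u(x):=\int_u^1\bar G(x,Q(w))\,dw,\qquad\Lambda:=\int_0^1[H_u]^2_{\bar G(\cdot,Q(u))}\,du .$$
When $Y$ is continuous with conditional distribution function $F(y\mid x)$, we have $H_u(x)=1-F(Q(u)\mid x)$ for $\mu$-almost every $x$.

**Proposition 2.** *If $\Lambda=0$, then for $\nu$-almost every $y$ the function $g(\cdot,y)$ is $\mu$-almost everywhere a multiple of an indicator.*

Write $W_{\rm sort}$ for $W$ when the observations are processed in increasing order.

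**Theorem 3.**

1. *Suppose the observations are real and $\Lambda>0$. With probability tending to one, the sorted order satisfies $\Delta\ge\Lambda n^3/(2N^2)$ simultaneously for all $N\ge n$. In particular, $W_{\rm sort}\to0$ in probability if $n\le N=o(n^{3/2})$.*
2. *On any observation space, if $C<\infty$ and $N\ge2n$, then*
$$\mathsf E\Big[\max_{\text{static orders}}\mathbb E[W\log W]\Big]\le C\Big(\frac{n^3}{N^2}+\frac{2n}N\Big).$$
3. *Suppose the observations are real and continuous, (A) holds, and $N/n^{3/2}\to a\in(0,\infty)$. Then $\log W_{\rm sort}$ converges in distribution to $\mathcal N(-\sigma^2/2,\sigma^2)$, where*
$$\sigma^2=a^{-2}\,\mathsf E\big[{\rm var}\{F(Y\mid X)\mid Y\}\big].$$

**Remark 2.** Under (A), the exponent $3/2$ is also the worst possible for the variance, even among adaptive rules. Proposition 1, Theorem 1 and (1) give, for every rule and $N>n$,
$$\mathsf E\,\mathbb E[W^2]\le\exp\big(34B^{14}n^3/N^2+Cn/s\big).$$
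For real observations, (A) and $C>0$ imply $\Lambda>0$ by Proposition 2. Hence $\log\mathsf E\,\mathbb E[W_{\rm sort}^2]$ has exact order $n^3/N^2$ whenever $\liminf N/n>1$ and $N=o(n^{3/2})$.

### 4.2 Balanced orders

Let $C<\infty$ and $N/n\to\alpha\in(1,\infty)$. The benchmark follows from work on the broken sample problem, in which $W_{\rm perm}$ is the likelihood ratio. Jiao, Wu and Xu (2025, Theorem 1), extending Bai and Hsing (2005), show that
$$\mathsf E\,\mathbb E[W_{\rm perm}^2]=\sum_{l=0}^nt_la_l,\qquad t_l=\binom{N-l-1}{n-l}\Big/\binom Nn .$$
Here $\sum_l t_l=1$, and $a_l$ is the coefficient of $z^l$ in $(1-z)^{-1}\prod_k(1-z\lambda_k)^{-1}$. Since $t_l\le(n/N)^l$ and $t_l\to(1-1/\alpha)\alpha^{-l}$, dominated convergence gives
$$\mathsf E\,\mathbb E[W_{\rm perm}^2]\to\prod_k(1-\lambda_k/\alpha)^{-1}.\tag{3}$$
This is strictly below the limit of (1) whenever some $\lambda_k$ lies in $(0,1)$.

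The following rule closes the gap using only the numbers $G_p(\zeta_j)$. Give $\mathbb R^N$ the inner product $\langle v,w\rangle=N^{-1}\sum_jv_jw_j$, and write $(v\otimes v)w=\langle v,w\rangle v$. Let $\tau:=n^{3/4}$ and define
$$v_{pj}:=\frac{NG_p(\zeta_j)}{\sum_{k\le N}G_p(\zeta_k)}-1,\qquad\beta_p:=\frac{\sum_{k\le N}G_p(\zeta_k)}{\sum_{k\in J}G_p(\zeta_k)},$$
$$b:=\sum_{p\in I}\beta_pv_p,\qquad V:=\tau\,{\rm Id}+\sum_{p\in I}v_p\otimes v_p .$$
Up to an additive constant, $b_j/N$ is the load of particle $j$.

Let $D$ be the initial value of $\langle b,V^{-1}b\rangle+\log\det(V/\tau)$, and put $\kappa:=(1-1/\alpha)/5$. The constant $e_0\in(0,1]$ below depends only on $B$ and $\alpha$, and is fixed in Lemma 3.

**Greedy rule.** Check that $D\le e_0n^{1/4}$ and that no initial load exceeds $n/N+\kappa$. If both checks pass, always choose a $p\in I$ maximizing $\beta_p\langle v_p,V^{-1}b\rangle$. Otherwise keep the order as drawn.

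**Theorem 4.** *Assume (A) and $N/n\to\alpha\in(1,\infty)$. Under the greedy rule, $\rho=\mathcal O_P(\epsilon_n)$, where*
$$\epsilon_n:=n^{-1/4}\Big\{1+\sum_k\log(1+n^{1/4}\lambda_k)\Big\}\to0 .$$
*Furthermore,*
$$\mathsf E\,\mathbb E[(W-W_{\rm perm})^2]\to0,\qquad\mathsf E\,\mathbb E[W^2]\to\prod_k(1-\lambda_k/\alpha)^{-1}.\tag{4}$$

The greedy rule uses $\mathcal O(nN^2)$ arithmetic operations. A cheaper rule is available under the following condition.

**(B)** The observation space is a real interval, each $g(x,\cdot)$ is a positive Lebesgue density on it, and each ratio $g(x',\cdot)/g(x,\cdot)$ has total variation at most $B$.

Cut the interval at the $n-1$ smallest observations, so that each of the $n$ pieces contains one observation. Make the pieces the leaves of a balanced binary tree of intervals. In a state $(I,J)$, define the measures
$$\nu_J(dy):=\frac1M\sum_{j\in J}g(\zeta_j,y)\,dy,\qquad\Xi(A):=|\{p\in I:Y_p\in A\}|-m\,\nu_J(A).$$
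Thus $\Xi$ is the excess of unprocessed observations over the number predicted by the remaining particles.

**Bisection rule.** Check that initially $\Xi(A)\ge-\{1+(n\nu_{[N]}(A))^{1/2}\}\log n$ for every node $A$. If so, at each step descend from the root, always entering a child with the larger $\Xi$, and process the observation in the leaf reached. Otherwise keep the order as drawn.

This takes $\mathcal O(nN)$ evaluations of $F$ and $\mathcal O(nN)$ arithmetic operations, the same order of work as the original algorithm.

**Theorem 5.** *Assume (A), (B) and $N>n$. There is a constant $L$, depending only on $B$, such that with probability tending to one the bisection rule satisfies*
$$\log(1+\rho)\le L\Big\{\frac{\log^5n}{\sqrt n}+\frac n{(N-n)^2}\Big\}.$$
*If $N/n\to\alpha\in(1,\infty)$, then (4) also holds.*

**Remark 3.** One run therefore gives $\gamma^N_{\rm recycle}/\gamma^N_{\rm perm}\to1$ in probability as soon as $(N-n)/\sqrt n\to\infty$. The permanent remains well behaved in this range. Indeed, $\bar G\ge1/B$ forces $\lambda_1<1$, and then $\mathsf E\,\mathbb E[W_{\rm perm}^2]\le\sup_la_l=\prod_k(1-\lambda_k)^{-1}<\infty$. By contrast, (1) has order $\{N/(N-n)\}^C$, which is $n^{C/4}$ when $N-n\sim n^{3/4}$.

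## 5 Applications

**The g-and-k model.** In the first application of Lee et al., $g(x,y)$ is proportional to $\mathbb I(|x-y|<\epsilon)$ and $\mu$ has no atoms. The function $H_u$ is strictly increasing on the support of $g(\cdot,Q(u))$, so $\Lambda>0$. Sorting the data, a natural step when searching intervals, forces a number of particles of order at least $n^{3/2}$.

**The Poisson-Beta model.** Their second application has Gaussian potentials and a latent law with infinite support. Proposition 2 gives $\Lambda>0$, so the same lower bound holds.

**Logistic measurement error.** Let $Y$ be a bounded, non-constant $X$ plus independent logistic noise. The likelihood ratios are bounded and monotone, so (A) and (B) hold and all the results above apply. Since $F(Y\mid X)$ is uniform, the variance in Theorem 3 is at most $1/(12a^2)$.

## 6 Discussion

The simplest practical consequence is that data of unknown order should be shuffled before the recycled estimator is applied, since a uniform shuffle restores (1). Under (A), Theorem 4 identifies the remaining possible gain and obtains it through the order alone.

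One can also approach the permanent by averaging a growing number of runs on the same particles. The greedy rule should therefore be read as a statement about what one run can achieve. The bisection rule reaches the same limit with a bounded multiple of the work of one run. No numerical comparison is made here.

Order is known to matter in sequential importance sampling. Diaconis and Kolesnik (2019) analyze several orders for matchings in banded graphs, and Elbek et al. (2026) use minimum-degree ordering for sparse permanents. Bezáková et al. (2012) prove exponential lower bounds for contingency tables. Matrix scaling offers another way to balance loads. It underlies the proposals of Alimohammadi et al. (2021) and the deterministic approximation of McCullagh (2014). We have not found the $n^{3/2}$ threshold, or asymptotic exactness through ordering alone, in this literature.

Several tools are borrowed. Measuring importance sampling by entropy follows Chatterjee and Diaconis (2018). Lemma 1 is a correlation inequality from the monomer-dimer theory of Heilmann and Lieb (1972). The greedy rule is a preconditioned form of herding (Welling, 2009), which Lu, Guo and De Sa (2022) connected with data ordering in stochastic optimization. Its analysis uses the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). The bisection rule is a hierarchical relative of the chairman assignment problem (Tijdeman, 1980).

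Condition (A) is the main restriction on the positive results, and the first two examples of Section 5 do not satisfy it. We do not know whether $C<\infty$ suffices for (4). We have also not determined the best static order.

## Appendix A: Proofs of Proposition 1 and Theorem 1

Write $J-j$ for $J\setminus\{j\}$. For any $p\in I$,
$$Z(I,J)=\sum_{j\in J}G_p(\zeta_j)Z(I-p,J-j).\tag{5}$$

*Proof of Proposition 1.* By (5) and induction on $|I|$, the product of the sums $\sum_{j\in J}G_p(\zeta_j)$ encountered from state $(I,J)$ onwards has conditional mean $Z(I,J)$, whichever $p$ is chosen. ∎

**Lemma 1.** *For distinct $j,k\in J$,*
$$Z(I,J-j-k)\,Z(I,J)\le Z(I,J-j)\,Z(I,J-k).$$

*Proof.* Take injections $\sigma$ and $\sigma'$, with $\sigma$ avoiding $j$ and $k$, and superimpose them as a bipartite multigraph. The component of $k$ is a path, possibly trivial. It leaves $k$ by a $\sigma'$-edge and enters every later element of $J$ by a $\sigma$-edge, so it does not meet $j$.

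Exchange $\sigma$ and $\sigma'$ on this component. The first injection still avoids $j$, and the second now avoids $k$. The exchange preserves the product of the weights and is its own inverse. ∎

Under (A), equation (5) shows that $\pi_{pj}:=G_p(\zeta_j)Z(I-p,J-j)/Z(I,J)$ is a probability vector in $j$.

**Lemma 2.** *Under (A), in any state with $s\ge1$ and for any $p\in I$,*
$$\chi_p:=\Big\{\sum_{j\in J}\frac{(\pi_{pj}-q_{pj})^2}{q_{pj}}\Big\}^{1/2}\le B^4\iota+\frac{2B^7}s .$$

*Proof.* Draw an injection $I\to J$ with probability proportional to its weight. It maps $p$ to $j$ with probability $\pi_{pj}$, and avoids $j$ with probability $\omega_j:=Z(I,J-j)/Z(I,J)$. Hence
$$\omega_j+\sum_{p\in I}\pi_{pj}=1,\qquad\sum_j\omega_j=s.\tag{6}$$
Exchanging the labels $j$ and $k$ shows that $\omega_j\le B\omega_k$. Also $1/(BM)\le q_{pj}\le B/M$.

*Step 1: removing one potential.* Fix $p$ and put
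$$\omega'_k:=\frac{Z(I-p,J-k)}{Z(I-p,J)},\qquad\omega'_{k|j}:=\frac{Z(I-p,J-j-k)}{Z(I-p,J-j)}\quad(k\ne j),$$
with $\omega'_{j|j}:=0$. These sum over $k$ to $s+1$ and $s$ respectively, and $\omega'_{k|j}\le\omega'_k$ by Lemma 1. Applying (5) to $J$ and to $J-j$ gives
$$\frac{\omega'_j}{\omega_j}=1+\frac{\sum_kq_{pk}(\omega'_k-\omega'_{k|j})}{\sum_kq_{pk}\omega'_{k|j}}\in\Big[1,1+\frac Bs\Big].$$
Now $\pi_{pj}\propto q_{pj}\omega'_j$. If $\hat\pi_{pj}\propto q_{pj}\omega_j$ is normalized to sum to one, it follows that
$$|\pi_{pj}-\hat\pi_{pj}|\le\frac Bs\hat\pi_{pj}\le\frac{B^2}sq_{pj}.\tag{7}$$

*Step 2: bounding the variation of $\omega$.* Let $u_j:=M\omega_j/s-1$ and $\|u\|^2:=M^{-1}\sum_ju_j^2$. Then $\sum_ju_j=0$ and $1+u_j\in[1/B,B]$. Equation (6) becomes
$$\frac sMu_j+\sum_p(\pi_{pj}-q_{pj})=-\Big(\ell_j-\frac mM\Big).\tag{8}$$
Writing $q_p(u)$ and ${\rm var}_{q_p}(u)$ for the mean and variance under $q_p$, we have
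$$\sum_j(\hat\pi_{pj}-q_{pj})u_j=\frac{{\rm var}_{q_p}(u)}{1+q_p(u)}\ge\frac{\|u\|^2}{B^2}.$$
Multiply (8) by $u_j$, sum over $j$, and use (7) and the Cauchy–Schwarz inequality:
$$\Big(s+\frac m{B^2}\Big)\|u\|^2\le M\iota\|u\|+\frac{mB^3}s\|u\|.$$
Thus $\|u\|\le B^2\iota+B^5/s$. Finally, (7) gives
$$\chi_p\le\frac{B^2}s+\frac{{\rm var}_{q_p}(u)^{1/2}}{1+q_p(u)}\le\frac{B^2}s+B^{3/2}\|u\|,$$
which proves the claim. ∎

*Proof of Theorem 1.* Let $r_t$ be the value of $\pi_{pK_t}/q_{pK_t}$ at step $t$, and let $\chi_{(t)}$ be the corresponding $\chi_p$. The product $\prod_tr_t$ telescopes to $\gamma^N_{\rm recycle}/\gamma^N_{\rm perm}$. Given the past, $r_t^2$ has mean $1+\chi_{(t)}^2$, so
$$\mathbb E\Big[\prod_t\frac{r_t^2}{1+\chi_{(t)}^2}\;\Big|\;\zeta\Big]=1 .$$
Lemma 2 gives $\chi_{(t)}^2\le2B^8\iota_t^2+8B^{14}/s^2$, which proves part 1.

For part 2, note that $\iota_t\le Bm/M\le Bn/N$. Also $N\le2ns$, so $n/s^2\le4n^3/N^2$. ∎

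## Appendix B: Proof of Theorem 2

Let $X_p:=\zeta_{K_p}$ for $p\le n$, and let $X_{n+1},\dots,X_N$ be the unselected particles in order of index. Define $d\tilde{\mathbb P}:=W\,d\mathbb P$.

For distinct $k_1,\dots,k_n$, the conditional probability of $K=k$ times the resulting value of $W$ is
$$\frac{(N-n)!}{N!}\prod_p\bar G_p(\zeta_{k_p}).$$
Under $\tilde{\mathbb P}$ the $X_j$ are therefore independent, with laws $\bar G_j\mu$ for $j\le n$ and $\mu$ for $j>n$. Moreover,
$$W=\prod_{p=1}^n(1+x_p),\qquad x_p:=\frac1{N-p+1}\sum_{j\ge p}\{\bar G_p(X_j)-1\}.\tag{9}$$

*Part 1.* We may assume $\Delta>0$. We construct a statistic that separates $\mathbb P$ from $\tilde{\mathbb P}$. For $p<n$, let
$$u_p(x,x'):={\rm sign}\{S_p(x')-S_p(x)\}\,\min\{1,G_p(x')/G_p(x)\},$$
with $u_p(x,x'):=0$ if $G_p(x)=0$. Set
$$U_p:=\frac1{N-p}\sum_{j>p}u_p(X_p,X_j),\qquad T:=\sum_{p<n}\delta_pU_p .$$
The function $G_p(x)u_p(x,x')$ is antisymmetric, and $|U_p|\le1$.

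Consider first $\mathbb P$. The variable $U_p$ is determined by $\zeta$ and $K_1,\dots,K_p$. Its mean given $\zeta$ and $K_1,\dots,K_{p-1}$ is a multiple of
$$\sum_{i,j\in J}G_p(\zeta_i)u_p(\zeta_i,\zeta_j)=0.$$
If $G_p$ vanishes on the whole pool, then $U_p=0$. Azuma's inequality now gives $\mathbb P(T>\Delta/4)\le e^{-\Delta/32}$.

Under $\tilde{\mathbb P}$, the laws of $X_{p+1},\dots,X_N$ have average density $1+S_p/(N-p)$. By antisymmetry,
$$\tilde{\mathbb E}[U_p]=\iint\bar G_p(x)u_p(x,x')\Big\{1+\frac{S_p(x')}{N-p}\Big\}\mu(dx)\mu(dx')=\delta_p ,$$
so $\tilde{\mathbb E}[T]=\Delta$. Put $\delta_j=0$ for $j\ge n$. Changing $X_j$ changes $T$ by at most
$$d_j:=2\delta_j+2\sum_{p<j}\frac{\delta_p}{N-p}.$$
After reversing the indices, the matrix $\mathbb I(j>p)/(N-p)$ is the Cesàro averaging matrix. By Hardy's inequality, it and its transpose have Euclidean operator norm at most $2$. Hence $\sum_jd_j^2\le36\Delta$, and McDiarmid's inequality gives
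$$\tilde{\mathbb P}(T\le\Delta/4)\le\exp\Big\{-\frac{2(3\Delta/4)^2}{36\Delta}\Big\}=e^{-\Delta/32}.$$

Since $w\mapsto\min(w,1)$ is subadditive on $[0,\infty)$,
$$\mathbb E[\min(\bar W,1)]\le\mathbb E[\min(W,R)]\le\tilde{\mathbb P}(T\le\Delta/4)+R\,\mathbb P(T>\Delta/4),$$
which is the first claim. The second follows from the Cauchy–Schwarz bound
$$\tilde{\mathbb P}(T>\Delta/4)^2\le\mathbb E[W^2]\,\mathbb P(T>\Delta/4).$$

*Part 2.* By (9), $\mathbb E[W\log W]=\tilde{\mathbb E}[\log W]\le\sum_p\bar x_p$, where
$$\bar x_p:=\tilde{\mathbb E}[x_p]=\frac{\mu\{(\bar G_p-1)S_{p-1}\}}{N-p+1}=\frac{\mu(S_{p-1}^2)-\mu(S_p^2)+c_p}{2(N-p+1)}.\tag{10}$$
Summation by parts, with $S_n=0$, shows that $2\sum_p\bar x_p$ equals the right side of (2). ∎

## Appendix C: Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Suppose $\Lambda=0$. For almost every pair $(x,x')$, Fubini's theorem gives $H_u(x)=H_u(x')$ for almost every $u$ at which $\bar G(x,Q(u))$ and $\bar G(x',Q(u))$ are both positive.

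Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, outside a null set, $\bar G(x,y)=\bar G(x',y)$ whenever both are positive. ∎

*Proof of Theorem 3, part 1.* Write $Y_p=Q(\xi_p)$ with $\xi_p$ independent and uniform, and let
$$\hat H_u(x):=\frac1n\sum_p\bar G(x,Y_p)\,\mathbb I(\xi_p>u).$$
For fixed $x$, this is monotone in $u$ and converges in mean, at each $u$, to the continuous function $H_u(x)$. Comparison on a finite grid shows that $\mathsf E\sup_u|\hat H_u(x)-H_u(x)|\to0$. This expectation is at most $2$, so dominated convergence gives
$$\sup_u\mu(|\hat H_u-H_u|)\to0\quad\text{in probability}.\tag{11}$$

In the sorted order, $S_p/n$ differs from $\hat H_{\xi_{(p)}}$ by a constant. Put $\eta(u):=[H_u]_{\bar G(\cdot,Q(u))}\le1$. By (11),
$$[S_p/n]_{\bar G_p}=\eta(\xi_{(p)})+o_P(1)$$
uniformly in $p$. The law of large numbers then yields $\Delta\ge(n^3/N^2)\{\Lambda+o_P(1)\}$, with an error term that does not involve $N$. Theorem 2 gives the last assertion.

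*Part 2.* The quantities $\mu(S_0^2)$ and $\sum_pc_p$ do not depend on the order, and both have mean $nC$. In every order, $\mu(S_p^2)\le(n-p)\sum_rc_r$. Substitute these facts and $N-p\ge N/2$ in (2).

*Part 3.* Work under $\tilde{\mathbb P}$ given the data. Put $\phi_u:=H_u-(1-u)$ and $\mu_u:=\bar G(\cdot,Q(u))\mu$. By (11), boundedness and the Glivenko–Cantelli theorem, $S_p/n-\phi_{\xi_{(p)}}$ tends to zero in $L^2(\mu)$, uniformly in $p$ and in probability. Also $\mu(S_0^2)=\mathcal O_P(n)$. From (10),
$$\sum_p\bar x_p\to\frac1{2a^2}\int_0^1\mu(\phi_u^2)\,du,\qquad\sum_p\bar x_p^2\to\frac1{a^2}\int_0^1\mu_u(\phi_u)^2\,du$$
in probability.

Since $\partial_u\phi_u=1-\bar G(\cdot,Q(u))$ and $\phi_0=\phi_1=0$, integrating $\partial_u(\phi_u^3)$ gives
$$\int_0^1\mu(\phi_u^2)\,du=\int_0^1\mu_u(\phi_u^2)\,du.$$
Therefore
$$\sum_p(\bar x_p-\bar x_p^2/2)\to\frac1{2a^2}\int_0^1{\rm var}_{\mu_u}(\phi_u)\,du=\frac{\sigma^2}2 .$$
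We have $\max_p|\bar x_p|=\mathcal O(n/N)$ and $\sum_p\tilde{\mathbb E}(x_p-\bar x_p)^2=\mathcal O(n/N)$. Taylor expansion in (9) thus gives
$$\log W=\sigma^2/2+\sum_p(x_p-\bar x_p)+o_P(1).$$

Now $\sum_px_p=\sum_{j\le N}\psi_{\min(j,n)}(X_j)$, where, uniformly on $E$,
$$\psi_j:=\sum_{p\le j}\frac{\bar G_p-1}{N-p+1}=\frac{S_0-S_j}N+\mathcal O(n^2/N^2).$$
The terms with $j>n$ have total variance $\mathcal O_P(n/N+n^4/N^3)$, which tends to zero. The other terms are independent and uniformly $\mathcal O(n/N)$, and their total variance tends to $\sigma^2$. By Lindeberg's theorem, $\log W$ converges to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\tilde{\mathbb P}$.

For continuous compactly supported $\varphi$, we have $\mathbb E[\varphi(\log W)]=\tilde{\mathbb E}[\varphi(\log W)/W]$. This converts the limit into $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mathbb P$. ∎

## Appendix D: Proof of Theorem 4

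Throughout this appendix, (A) holds and $N/n\to\alpha\in(1,\infty)$. We take $n$ large, so that in particular $n/N\le1-4\kappa$ and $N\le2\alpha n$. Constants, including those hidden in $\lesssim$, depend only on $B$ and $\alpha$.

**Lemma 3.** *If $e_0$ is small enough and both checks of the greedy rule pass, then $\sum_t\iota_t^2\lesssim Dn^{-1/4}$ for every sequence of selections.*

*Proof.* In a given state, write
$$|z|^2:=\langle z,V^{-1}z\rangle,\qquad\Phi:=|b|^2,\qquad\Gamma:=\log\det(V/\tau),$$
$$h_r:=\beta_r\langle v_r,V^{-1}b\rangle,\qquad h:=\max_{r\in I}h_r .$$
We have $1\le\beta_r\le BN/s\lesssim1$, $\|v_r\|\le B$ and $|v_r|^2\le B^2/\tau\le1/2$.

*Step 1: the imbalance.* Since $\sum_rh_r=\Phi\ge0$, we have $h\ge0$ and $\sum_r|h_r|\le2nh$. The identity
$$b=\tau V^{-1}b+\sum_r(h_r/\beta_r)v_r$$
then gives $\|b\|\le(\tau\Phi)^{1/2}+2Bnh$. As $\ell_j-b_j/N$ does not depend on $j$,
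$$\iota^2\le\frac{\|b\|^2}{MN}\lesssim\frac{\tau\Phi}{n^2}+h^2.\tag{12}$$

*Step 2: one step of the algorithm.* Suppose the rule chooses $p$ and particle $k$ is selected. Then $b$ becomes $b+z$, where
$$z=-\beta_pv_p+\sum_{r\in I-p}w_r\beta_rv_r,\qquad0\le w_r:=\frac{q_{rk}}{1-q_{rk}}\lesssim\frac1n .$$
Call a step *safe* if it starts with $\ell_j-m/M\le2\kappa$ for all $j\in J$. In a safe step,
$$\sum_rw_r\le\frac{1-2\kappa}{1-B/s}\le1-\kappa .$$
Hence $\langle z,V^{-1}b\rangle\le-\kappa h$, whichever particle is selected.

Let primes denote values after the step. The Sherman–Morrison formula gives
$$\Phi'=|b+z|^2+\frac{\langle v_p,V^{-1}(b+z)\rangle^2}{1-|v_p|^2}\le\Phi-2\kappa h+4(h/\beta_p)^2+3|z|^2 .$$
Here $h/\beta_p\le\min\{h,B(\Phi/\tau)^{1/2}\}$. We also have
$$|v_p|^2\le-\log(1-|v_p|^2)=\Gamma-\Gamma',$$
$$\sum_{r\in I}|v_r|^2={\rm tr}({\rm Id}-\tau V^{-1})\le\Gamma\le D .$$
By convexity, $|z|^2\lesssim\Gamma-\Gamma'+D/n$. Thus, in a safe step with $4B(\Phi/\tau)^{1/2}\le\kappa$,
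$$\Phi'\le\Phi-\kappa h+L_1(\Gamma-\Gamma'+D/n)\tag{13}$$
for a constant $L_1$.

*Step 3: summation.* Let $t^*\le n$ be maximal such that steps $1,\dots,t^*$ are safe. As long as (13) applies, summing it shows that $\Phi$ plus $\kappa$ times the sum of the earlier values of $h$ is at most $(1+2L_1)D$. Since $D/\tau\le n^{-1/2}$, the side condition for (13) persists by induction through step $t^*$.

Over these steps, therefore, $\Phi\lesssim D$, the values of $h$ sum to $\lesssim D$, and each of them is $\lesssim(D/\tau)^{1/2}$. With $e:=Dn^{-1/4}\le e_0$, equation (12) gives
$$\sum_{t\le t^*}\iota_t^2\lesssim\frac{\tau D}n+\frac{D^{3/2}}{\tau^{1/2}}=e+e^{3/2}\le2e.\tag{14}$$

*Step 4: all steps are safe.* Suppose $t^*<n$. Some particle then has $\ell_j-m/M>2\kappa$ at step $t^*+1$. This difference was initially at most $\kappa$. It changes by at most $L_2/n$ per step for a constant $L_2$, because $q_{rj}\lesssim1/n$ and $w_r\lesssim1/n$.

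It therefore exceeded $\kappa$ in each of the preceding $\lfloor\kappa n/L_2\rfloor$ steps, and each of those steps has $\iota_t^2\ge\kappa^2/N$. The left side of (14) is then bounded below by a positive constant. This is impossible if $e_0$ is small enough. ∎

**Lemma 4.** *We have $\mathsf E\,\mathbb E[D]\lesssim n^{1/4}\epsilon_n$ and $\epsilon_n\to0$. Both checks pass with probability tending to one.*

*Proof.* All quantities refer to the initial state. Let $f_p\in\mathbb R^N$ have entries $\bar G_p(\zeta_j)-1$, and let $\theta_p$ be their average. Put
$$\mathring f_p:=f_p-\theta_p=(1+\theta_p)v_p.$$
Given $\zeta$, the $\mathring f_p$ are independent with mean zero. Furthermore,
$$b=\sum_p\mathring f_p-\sum_p\theta_pv_p,\qquad\mathsf E\,\mathbb E\sum_p\theta_p^2=\frac{nC}N\le B.$$
Hoeffding's inequality and a union bound give $\max_j|b_j|=\mathcal O_P(\sqrt{n\log n})$. Since initially $\ell_j-n/N=b_j/N$, the load check passes with probability tending to one.

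Define
$$\Sigma_p:=\sum_{r\le p}\mathring f_r,\qquad\bar V_p:=\tau\,{\rm Id}+\sum_{r\le p}\mathring f_r\otimes\mathring f_r,\qquad\bar\Gamma:=\log\det(\bar V_n/\tau).$$
As $1+\theta_p\in[1/B,B]$, we have $V^{-1}\preceq B^2\bar V_n^{-1}$ and $\Gamma\le B^2\bar\Gamma$. As $V\succeq\sum_pv_p\otimes v_p$, we have $|\sum_p\theta_pv_p|^2\le\sum_p\theta_p^2$. Hence
$$D\le2B^2\langle\Sigma_n,\bar V_n^{-1}\Sigma_n\rangle+2\sum_p\theta_p^2+B^2\bar\Gamma .$$

Because $\bar V_p\succeq\bar V_{p-1}$ and $\mathring f_p$ is centred, the mean of $\langle\Sigma_p,\bar V_p^{-1}\Sigma_p\rangle$ increases at step $p$ by at most the mean of
$$\langle\mathring f_p,\bar V_{p-1}^{-1}\mathring f_p\rangle\le2\log\frac{\det\bar V_p}{\det\bar V_{p-1}}.$$
Here we used $x\le2\log(1+x)$ on $[0,1]$. It follows that $\mathsf E\,\mathbb E[D]\lesssim1+\mathsf E\,\mathbb E[\bar\Gamma]$.

Centring is an orthogonal projection, so replacing $\mathring f_p$ by $f_p$ can only increase $\bar\Gamma$. Given $\zeta$, the mean of $f_p\otimes f_p$ has the same non-zero eigenvalues as the operator
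$$\hat T:=\frac1N\sum_j\{\bar G(\zeta_j,\cdot)-1\}\otimes\{\bar G(\zeta_j,\cdot)-1\}$$
on $L^2(\nu)$. The mean of $\hat T$ has eigenvalues $\lambda_k$. Apply concavity of $\log\det$, then Hadamard's inequality in the corresponding eigenbasis, and then Jensen's inequality:
$$\mathsf E\,\mathbb E[\bar\Gamma]\le\mathbb E\log\det({\rm Id}+n^{1/4}\hat T)\le\sum_k\log(1+n^{1/4}\lambda_k).$$

Since $\sum_k\lambda_k<\infty$, dominated convergence gives $\epsilon_n\to0$. Markov's inequality then deals with the check on $D$. ∎

The next lemma controls the rare event on which the checks fail. Let $W_0$ denote $W$ in the order as drawn.

**Lemma 5.** *The variables $W_0^2$ are uniformly integrable as $n\to\infty$.*

*Proof.* Include the data in $\tilde{\mathbb P}$. The pairs $(X_p,Y_p)$ are then independent copies of $(X,Y)$, and $X_{n+1},\dots,X_N$ are further independent draws from $\mu$. Let $\mathcal G_p$ be generated by the variables with index at least $p$. Put
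$$A_p:=\sum_{j\ge p}\{\bar G(X_j,\cdot)-1\}\in L^2(\nu).$$
The variables $x_p$ in (9) satisfy
$$\tilde{\mathbb E}[x_p\mid\mathcal G_{p+1}]=\frac C{N-p+1},\qquad\tilde{\mathbb E}[x_p^2\mid\mathcal G_{p+1}]^{1/2}\le\frac{\|A_{p+1}\|+B}s .$$

Define a probability by $d\mathbb P^*\propto W_0\,d\tilde{\mathbb P}$. The first conditional mean above is deterministic. Under $\mathbb P^*$, the law of $(X_p,Y_p)$ given $\mathcal G_{p+1}$ is therefore reweighted by $(1+x_p)/\{1+C/(N-p+1)\}$, and the law on $\mathcal G_{n+1}$ is unchanged.

Since $A_p-A_{p+1}$ is conditionally centred under $\tilde{\mathbb P}$ and has norm at most $B$,
$$\mathbb E^*[\|A_p\|^2\mid\mathcal G_{p+1}]\le\|A_{p+1}\|^2+B^2+\frac{2B\|A_{p+1}\|(\|A_{p+1}\|+B)}s .$$
Iterating from $\mathbb E^*\|A_{n+1}\|^2=sC$ gives $\mathbb E^*\|A_p\|^2\lesssim n$ for all $p$. Consequently,
$$\mathbb E^*[x_p]\le\frac Cs+\frac{\mathbb E^*[(\|A_{p+1}\|+B)^2]}{s^2}\lesssim\frac1n ,$$
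and so $\mathbb E^*[\log W_0]\lesssim1$. By (1),
$$\mathsf E\,\mathbb E[W_0^2\log W_0]=\mathsf E\,\mathbb E[W_0^2]\;\mathbb E^*[\log W_0]\lesssim1 .$$
As $w^2\log w\ge-1$, this implies uniform integrability. ∎

*Proof of Theorem 4.* Let $\Omega_n$ be the event that the checks pass. It is determined by the data and the particles. By Theorem 1 and Lemma 3, on $\Omega_n$,
$$\log(1+\rho)\lesssim Dn^{-1/4}+1/n.$$
Thus $\rho\,\mathbb I_{\Omega_n}$ is bounded, and Lemma 4 gives $\rho=\mathcal O_P(\epsilon_n)$. By Proposition 1,
$$\mathsf E\,\mathbb E[(W-W_{\rm perm})^2]\le\mathsf E\,\mathbb E[W_{\rm perm}^2\,\rho\,\mathbb I_{\Omega_n}]+\mathsf E\,\mathbb E[W_0^2\,\mathbb I_{\Omega_n^c}].\tag{15}$$
Since $W_{\rm perm}$ is a conditional mean of $W_0$, Lemma 5 shows that both squares are uniformly integrable. Both terms therefore tend to zero, and (3) completes the proof. ∎

## Appendix E: Proof of Theorem 5

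Constants in $\lesssim$ now depend only on $B$.

*The check passes.* Consider the at most $n^2$ intervals with endpoints among the quantiles $Q(i/n)$. Chernoff's and Hoeffding's inequalities show that, outside an event of probability $\mathcal O(1/n)$, every such interval $A$ satisfies
$$|\{p:Y_p\in A\}|\ge n\nu(A)-\{6n\nu(A)\log n\}^{1/2},$$
$$\nu_{[N]}(A)\le\nu(A)\big\{1+B(2\log n/N)^{1/2}\big\}.$$
Any other interval contains one of these, possibly empty, with a remainder of $\nu$-mass at most $2/n$. Using $\nu/B\le\nu_{[N]}\le B\nu$, we obtain initially, for every interval $A$,
$$-\Xi(A)\lesssim1+\{n\nu_{[N]}(A)\log n\}^{1/2}.$$
The check thus passes with probability tending to one. Assume from now on that it does.

*The excess stays small.* The root has $\Xi=0$, so every node visited in a descent has $\Xi\ge0$. Almost surely every leaf has positive $\nu_J$-mass, so the leaf reached contains an unprocessed observation.

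If particle $k$ is selected, then
$$m\nu_J-(m-1)\nu_{J-k}=\Big(1-\frac mM\Big)\nu_{J-k}+\frac mM\,\nu_{\{k\}}\ge\frac{\nu_{[N]}}B .$$
Whichever particle is selected, a visited node therefore ends the step with $\Xi\ge-1$. Any other node $A$ gains at least $\nu_{[N]}(A)/B$. By induction and the initial check, after $t<n$ steps every node satisfies
$$-\Xi(A)\le\max\Big[1,\ \big\{1+(n\nu_{[N]}(A))^{1/2}\big\}\log n-\frac{t\,\nu_{[N]}(A)}B\Big].$$
Maximizing over $\nu_{[N]}(A)\in[0,1]$ gives
$$-\Xi(A)\lesssim d_t:=\min\Big\{\sqrt n\log n,\ \frac{n\log^2n}t\Big\}.$$

A half-line is a disjoint union of at most $\lceil\log_2n\rceil$ nodes and part of one leaf. On that part, $\Xi$ is at least its value on the leaf minus one. The same holds for the complementary half-line, and $\Xi$ has total mass zero. Hence $|\Xi(A)|\lesssim d_t\log n$ for all half-lines $A$.

*The loads stay balanced.* For $j\in J$,
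$$\ell_j-\frac mM=\frac1M\int\Big\{\frac1M\sum_{k\in J}\frac{g(\zeta_k,y)}{g(\zeta_j,y)}\Big\}^{-1}\Xi(dy).$$
The average in braces is at least $1/B$ and has total variation at most $B$. The integrand therefore has total variation at most $B^3$. Integration by parts gives $\iota_{t+1}\lesssim d_t\log n/(N-t)$.

Split the sum at $t=n/2$. We have $\sum_td_t^2\lesssim n^{3/2}\log^3n$, and $d_t\lesssim\log^2n$ for $t>n/2$. Therefore
$$\sum_t\iota_t^2\lesssim\frac{\log^5n}{\sqrt n}+\frac{\log^6n}s\lesssim\frac{\log^5n}{\sqrt n}+\frac n{s^2},$$
where the last step uses $2\log^6n/s\le n/s^2+\log^{12}n/n$.

This holds for every sequence of selections, so Theorem 1 gives the stated bound on $\rho$. When $N/n\to\alpha\in(1,\infty)$, equation (15), Lemma 5 and (3) give (4) as before. ∎
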